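# A SHORT PROOF OF THE ORDERING OF RELAXATIONS FOR MULTI-ITEM CAPACITATED LOT-SIZING

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Thizy determined all the order relations among the linear and Lagrangian bounds of two formulations of the multi-item capacitated lot-sizing problem, the classical one and the shortest path one. We give a short proof of their complete theorem, for feasible instances with non-negative demands and no set-up times. One identity converts multipliers of the demand constraints into multipliers of the path constraints. Independent coin tosses convert a production plan into a solution of the shortest path formulation. The only outside result used is linear programming duality.

## 1. Introduction

In capacitated lot-sizing, several items share a limited resource over a finite horizon. Their demands must be met on time, at the least total cost of set-ups, production and storage. Exact methods depend on lower bounds, obtained by dropping integrality or by moving one family of constraints into the objective function.

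Chen and Thizy [2] compared four such bounds for the classical formulation with four for the shortest path formulation of Eppen and Martin [5]. Their analysis culminates in their theorem 11, which lists every order relation among these eight bounds and the two optimal values. That theorem is our subject. Their complexity theorem and their error estimates are separate results, which we neither use nor reprove.

The proof in [2] has two substantial parts. The equalities between the formulations are quoted from Martin [8], and those concerning relaxations are derived again by matching the iterations of subgradient and decomposition algorithms. The comparison between the demand and path relaxations passes through Geoffrion's convex hull characterization of Lagrangian bounds [6] and three lemmas, two of them proved by induction.

We know of no other proof of the whole statement, but parts of it have been revisited. The textbook route to the equalities combines the structure of extreme production plans, which goes back to Wagner and Whitin [10], with the integrality of network flow polyhedra; see Pochet and Wolsey [9]. Yamín, van Hoeve and Ralphs [11] compare bounds for general integer programs, starting from a network already known to project onto the convex hull of the subproblem. For the model with set-up times, Denizel et al. [4] relate the shortest path and transportation formulations by linear maps, while Jans and Degraeve [7] and de Araujo et al. [3] develop the relaxation of the path constraints.

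Our main simplification is to compute inventory lot by lot, *even when the path constraints are violated*. The violation of each demand constraint is then a fixed linear combination of the violations of the path constraints. Consequently the two Lagrangian objectives agree point by point, and no convex hull is needed. An explicit map in the opposite direction replaces both Martin's theorem and the analysis of extreme plans.

Several ingredients are borrowed:

- The inventory formula appears in lemma 2 of [2], as a consequence of the path constraints. We take it as a definition. Cumulated path constraints appear in lemma 1 of [2] and in [3].
- The coin tosses specialize a known rounding of acyclic flows to trees, in which each node picks an entering arc with probability proportional to its flow; see, for example, Becker et al. [1].
- Section 4.2 uses Geoffrion's integrality property [6], as [2] does, together with the classical potential argument for shortest paths.
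- Our two examples have the demands and capacities of those in [2], with simpler costs.

Section 2 defines the problem and its relaxations. Section 3 introduces the shortest path formulation and the two maps. Section 4 compares the bounds and ends with the full theorem.

## 2. The classical formulation and its relaxations

There are items $i=1,\dots,I$ and periods $t=1,\dots,T$. Item $i$ has demand $d_{it}\ge 0$ in period $t$, and each unit produced uses $a_i$ units of the capacity $c_t$. The unit production cost $p_{it}$, the unit holding cost $h_{it}$ and the set-up cost $s_{it}$ are arbitrary real numbers. Put $d_{it\tau}=\sum_{j=t}^{\tau}d_{ij}$, an empty sum being zero. With production $x$, inventory $z$ and set-ups $y$, the problem is

$$P:\qquad \min\ \sum_{i,t}\,(p_{it}x_{it}+h_{it}z_{it}+s_{it}y_{it})$$

subject to, for all $i$ and $t$,

$$z_{i,t-1}+x_{it}-z_{it}-d_{it}=0, \tag{1}$$

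$$\sum_i a_ix_{it}\le c_t, \tag{2}$$

$$x_{it}\le d_{itT}\,y_{it}, \tag{3}$$

$$x_{it},\,z_{it}\ge0,\qquad z_{i0}=z_{iT}=0,\qquad y_{it}\in\{0,1\}. \tag{4}$$

We assume throughout that $P$ is feasible. Non-zero initial and final inventories are covered by the remark at the end of section 4.

Let $v(Q)$ denote the value of a problem $Q$. Its linear relaxation $Q_{\rm lin}$ allows $0\le y\le1$. For a family $R$ of constraints, the subproblem $Q_R(u)$ deletes these constraints and adds to the objective the product of $u$ with their residuals (left side minus right side). The value of a subproblem may be $-\infty$. The Lagrangian bound is $v(Q_R)=\sup_u v(Q_R(u))$, where $u$ is non-negative for inequalities and free for equations. Dualizing (1), (2) and (3) gives $P_{\rm dem}$, $P_{\rm cap}$ and $P_{\rm set}$, respectively.

We use linear programming duality in the following form: *if a linear program has a finite optimum, each of its Lagrangian bounds equals that optimum.* Hence, when $v(Q_{\rm lin})$ is finite,

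$$v(Q_{\rm lin})\le v(Q_R)\le v(Q). \tag{5}$$

The left inequality holds because requiring binary $y$ can only raise the value of a subproblem. It is an equality if this requirement changes the value of no subproblem, which is the *integrality property*. The right inequality holds because the added term is non-positive at every feasible point of $Q$.

## 3. Shortest path formulation

A *lot* $[k,\tau]$, where $1\le k\le\tau\le T$, produces in period $k$ the demands of periods $k,\dots,\tau$. It may be pictured as an arc from node $k$ to node $\tau+1$. For item $i$ it has a weight $\xi_{ik\tau}$ and a production and holding cost

$$f_{ik\tau}=p_{ik}d_{ik\tau}+\sum_{t=k}^{\tau}h_{it}\,d_{i,t+1,\tau}.$$

The formulation is

$$P':\qquad \min\ \sum_i\sum_{k\le\tau}f_{ik\tau}\xi_{ik\tau}+\sum_{i,t}s_{it}y_{it}$$

subject to, for all $i$ and $t$,

$$\rho_{it}:=\sum_{\tau\ge t}\xi_{it\tau}-\sum_{k<t}\xi_{i,k,t-1}-\delta_t=0, \tag{6}$$

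$$\sum_i a_i\sum_{\tau\ge t}d_{it\tau}\xi_{it\tau}\le c_t, \tag{7}$$

$$\sigma_{it}:=\sum_{\tau\ge t:\ d_{it\tau}>0}\xi_{it\tau}\le y_{it}, \tag{8}$$

$$\xi\ge0,\qquad y_{it}\in\{0,1\}, \tag{9}$$

where $\delta_1=1$ and $\delta_t=0$ for $t>1$. Dualizing (6), (7) and (8) gives $P'_{\rm path}$, $P'_{\rm cap}$ and $P'_{\rm set}$, respectively.

From now on we omit the index $i$ in arguments that apply to each item separately. Thus $d_t$ is one demand and $d_{t\tau}=d_t+\dots+d_\tau$.

The lots containing period $t$ are those begun by period $t$, less those ended before it. Therefore, for every $\xi$,

$$C_t:=\sum_{k\le t\le\tau}\xi_{k\tau}=1+\rho_1+\dots+\rho_t. \tag{10}$$

So (6) says that $C_t=1$ for all $t$. In particular, (6) holds for the incidence vector of any partition of the horizon into lots. We call such a vector a *path*.

### 3.1. FROM LOTS TO PLANS

Define a linear map $\Phi(\xi)=(x,z)$ by adding up what the lots produce and store:

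$$x_t=\sum_{\tau\ge t}d_{t\tau}\,\xi_{t\tau},\qquad z_t=\sum_{k\le t\le\tau}d_{t+1,\tau}\,\xi_{k\tau}.$$

**LEMMA 1**

Let $\xi\ge0$ and $(x,z)=\Phi(\xi)$. Then

$$z_{t-1}+x_t-z_t-d_t=d_t\,(\rho_1+\dots+\rho_t). \tag{11}$$

For any $y$, the points $(\xi,y)$ and $(x,z,y)$ have the same cost and use the same capacity in each period. Constraints (6), (7), (8), (9) imply (1), (2), (3), (4), respectively.

*Proof*

We have $z_{t-1}+x_t=\sum_{k\le t\le\tau}d_{t\tau}\xi_{k\tau}=d_tC_t+z_t$, which with (10) gives (11). Thus (6) implies (1). Since $x_t\le d_{tT}\sigma_t$, (8) implies (3). The remaining assertions are read off the definitions of $\Phi$ and $f$. □

### 3.2. FROM PLANS TO LOTS

**LEMMA 2**

If $(x,z,y)$ satisfies (1), (3) and (4), then $(x,z)=\Phi(\xi)$ for some $\xi$ such that $(\xi,y)$ satisfies (6), (8) and (9).

*Proof*

By (1) and (4), $0\le z_{t-1}\le d_t+z_t$. Choose $r_t\in[0,1]$ with

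$$z_{t-1}=(1-r_t)(d_t+z_t), \tag{12}$$

taking $r_1=1$, as $z_0=0$ permits. Let $B_1,\dots,B_T$ be independent 0–1 variables with means $r_1,\dots,r_T$. Let $\Xi$ be the path whose lots begin in the periods with $B_t=1$, and put $\xi=\mathbb E\,\Xi$. As an average of paths, $\xi$ is non-negative and satisfies (6).

The inventory $Z_t$ of $\Phi(\Xi)$ is the demand from period $t+1$ to the end of the lot containing $t$. It depends only on $B_{t+1},\dots,B_T$, and

$$Z_{t-1}=(1-B_t)(d_t+Z_t),\qquad Z_T=0.$$

By independence, $\mathbb E Z$ obeys the backward recursion (12), with the same final value as $z$. Hence $\Phi(\xi)$ has inventory $z$. It satisfies (1) by lemma 1, so its production is $x$.

It remains to check (8). If $y_t=1$, then $\sigma_t\le C_t=1$. If $y_t=0$, then $\sum_\tau d_{t\tau}\xi_{t\tau}=x_t=0$, so $\sigma_t=0$. □

## 4. Comparison of the relaxations

### 4.1. LAGRANGIAN RELAXATIONS OF THE CAPACITY CONSTRAINTS

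**THEOREM 1**

$v(P)=v(P')$ and $v(P_{\rm cap})=v(P'_{\rm cap})$.

*Proof*

By lemmas 1 and 2, $(\xi,y)\mapsto(\Phi(\xi),y)$ maps the solutions of (6), (8), (9) onto the solutions of (1), (3), (4). It preserves the cost and the capacity used in each period. The values therefore agree whether the capacity constraints are imposed or dualized. □

In particular, $P'$ is feasible. Both linear relaxations have non-empty bounded feasible regions, so (5) applies to both formulations.

### 4.2. LINEAR RELAXATIONS

**THEOREM 2**

$v(P_{\rm set})=v(P_{\rm lin})$ and $v(P'_{\rm set})=v(P'_{\rm cap})=v(P'_{\rm lin})$.

*Proof*

We verify the integrality property. Once the set-up constraints are dualized, each $y_t$ is restricted only by its own bounds and has a linear cost. It can therefore be taken binary. This settles $P_{\rm set}$ and $P'_{\rm set}$.

The subproblem $P'_{\rm cap}(u)$, with $0\le y\le1$, separates by item. Given $\xi$, we have $\sigma_t\le C_t=1$, and a best choice of $y_t$ is $\sigma_t$ if $s_t\ge0$ and $1$ otherwise. This choice is binary when $\xi$ is a path. It turns the objective into a constant plus a linear form $\sum g_{k\tau}\xi_{k\tau}$, so it suffices to show that a path minimizes this form.

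Let $\pi_t$ be the least $g$-cost of a partition of $1,\dots,t$ into lots, with $\pi_0=0$. Then $g_{k\tau}\ge\pi_\tau-\pi_{k-1}=\sum_{t=k}^{\tau}(\pi_t-\pi_{t-1})$. Hence

$$\sum_{k\le\tau}g_{k\tau}\xi_{k\tau}\ \ge\ \sum_t(\pi_t-\pi_{t-1})\,C_t=\pi_T,$$

and $\pi_T$ is the $g$-cost of a path. □

### 4.3. LAGRANGIAN RELAXATIONS OF THE DEMAND AND PATH CONSTRAINTS

**THEOREM 3**

$v(P_{\rm dem})\le v(P'_{\rm path})$.

*Proof*

Given multipliers $w$ for (1), put $w'_k=\sum_{t\ge k}d_tw_t$. For $(x,z)=\Phi(\xi)$, identity (11) gives

$$\sum_t w_t\,(z_{t-1}+x_t-z_t-d_t)=\sum_k w'_k\,\rho_k.$$

By lemma 1, each feasible point of $P'_{\rm path}(w')$ thus maps to a feasible point of $P_{\rm dem}(w)$ with the same objective value. Hence $v(P_{\rm dem}(w))\le v(P'_{\rm path}(w'))\le v(P'_{\rm path})$ for every $w$. □

### 4.4. THE COMPLETE ORDERING

The next statement is theorem 11 of [2]. There, $P_{\rm lin},P_{\rm set},P_{\rm cap},P_{\rm dem}$ are written $P_8,P_4,P_3,P_2$, and $P'_{\rm lin},P'_{\rm set},P'_{\rm cap},P'_{\rm path}$ are written $P'_{37},P'_{35},P'_{32},P'_{33,34}$.

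**THEOREM 4** (Chen and Thizy)

For every feasible instance of $P$,

$$
v(P_{\rm lin})=v(P_{\rm set})\le
\left\{\begin{matrix}
v(P_{\rm cap})=v(P'_{\rm cap})=v(P'_{\rm set})=v(P'_{\rm lin})\\[3pt]
v(P_{\rm dem})
\end{matrix}\right\}
\le v(P'_{\rm path})\le v(P)=v(P'). \tag{13}
$$

Each of the five inequalities is strict for some instance. Any inequality between two of these values that does not follow from (13) by transitivity fails for some instance.

*Proof*

Theorems 1 and 2 give the equalities. Theorem 3 gives one inequality, and (5) gives the other four.

For the examples we use one observation. If an average of feasible points of a Lagrangian subproblem satisfies the dualized constraints, then its cost is at least the Lagrangian bound. Indeed, for any multipliers the Lagrangian objective is affine, and at this average it does not exceed the cost.

Take one item, two periods, $a=1$ and $c_1=c_2=2$. Let $s_1=1$ and let all other costs vanish, so that the objective is $y_1$. All points below have $y_2=1$. Points of the classical formulation are written $(x_1,x_2,z_1,y_1)$.

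*Instance A: $d=(1,1)$.* Constraints (1), (3) and (4) force $y_1=1$, so $v(P_{\rm cap})\ge1$. The points $(2,1,0,1)$ and $(0,1,0,0)$ satisfy (2)–(4), and their midpoint satisfies (1). Thus $v(P_{\rm dem})\le\frac12$, and

$$v(P_{\rm lin})\le v(P_{\rm dem})<v(P_{\rm cap})\le v(P'_{\rm path}).$$

*Instance B: $d=(0,3)$.* Production is needed in both periods, so $v(P)=1$. Moreover:

- The points $(3,0,3,1)$ and $(0,3,0,0)$ satisfy (1), (3) and (4). Their average with weights $\frac13,\frac23$ satisfies (2), so $v(P_{\rm cap})\le\frac13$.
- Constraints (2)–(4) imply $x_1\le2y_1$ and $x_2\le2$. For $w_1=w_2=-\frac12$, the objective of $P_{\rm dem}(w)$ is $y_1+\frac12(3-x_1-x_2)\ge\frac12$. So $v(P_{\rm dem})\ge\frac12$.
- Let $\xi_{11}=\xi_{22}=\frac23$, and let $(\xi_{12},y_1)$ be $(\frac23,1)$ or $(0,0)$. Both points satisfy (7)–(9), since $d_1=0$ excludes $\xi_{11}$ from (8). Their midpoint satisfies (6), so $v(P'_{\rm path})\le\frac12$.

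Consequently,

$$v(P_{\rm lin})\le v(P_{\rm cap})<v(P_{\rm dem})=v(P'_{\rm path})<v(P).$$

Each of the five inequalities is strict in A or in B, so no chain in (13) containing one of them can be reversed in general. The only values not compared by (13) lie in different rows of the braces, and A and B order those rows in opposite ways. □

*Remark (prescribed inventories).* Suppose an item has prescribed inventories $z_0=z^0\ge0$ and $z_T=z^T\ge0$. Put $e_t=\max\{0,\,z^0-d_{1t}\}$ for $0\le t<T$, and $e_T=z^T$. The net demands $d_t+e_t-e_{t-1}$ are non-negative in a feasible instance. As in [2], they are used in (3) and in $P'$.

The substitution $\tilde z=z-e$ gives the model above with these demands and a constant cost $\sum_t h_te_t$, which is counted in both formulations. The only difference is that the inventory bounds read $\tilde z_t\ge-e_t$. Together with (1), $x\ge0$ and the end conditions, these bounds imply $\tilde z_t\ge0$. Hence only $v(P_{\rm dem})$ could be affected. Weaker bounds cannot raise it, and it remains at least $v(P_{\rm lin})$ by (5). Theorem 4 therefore holds in this case too.

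## 5. Conclusions

Beyond standard duality arguments, the ordering of the relaxations rests on identity (11) and recursion (12). Both also give explicit conversions between the formulations.

- Any multipliers $w$ for the demand constraints, optimal or not, yield multipliers $w'_k=\sum_{t\ge k}d_tw_t$ for the path constraints whose bound is at least as good.
- Any feasible plan yields a solution of the shortest path formulation with the same set-ups, production and cost. With $r_{T+1}=1$, the expectation in lemma 2 is
$$\xi_{k\tau}=r_k\,r_{\tau+1}\prod_{t=k+1}^{\tau}(1-r_t).$$
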